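# Statistical and Computational Limits of Subgraph Counting from a Noisy Adjacency Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard one-round method for subgraph counting under edge local differential privacy applies randomized response to every vertex pair and counts on the resulting **noisy adjacency matrix (NAM)**. For triangles, its root mean squared error is $\Omega(n^{3/2})$ however sparse the graph is. We study how well a collector can do with the same reports.

Fix the privacy budget and a 2-connected pattern with $k$ vertices, and let $d$ be a known bound on the maximum degree. For every $\gamma>0$ we give an estimator, which is not efficient, with error $nd^{k-2+\gamma}\,\mathrm{polylog}\,n$. For $k$-cycles and $d\ge\log^2 n$, we show that the optimal error from the NAM is
$$\min\{nd^{k-2},\,n^{k/2}\}+\sqrt n\,d^{k-3/2}$$
up to a factor $d^\gamma\,\mathrm{polylog}\,n$. Under the planted clique conjecture and for $d=n^\delta$, the optimal *polynomial-time* error from the NAM is
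$$\min\{nd^{k-1},\,n^{k/2}\}+\sqrt n\,d^{k-3/2}$$
for every 2-connected pattern, up to an arbitrarily small power of $n$. Under the conjecture, every such pattern therefore has a polynomial statistical–computational gap when $0<\delta<1/2$. The main tool is a new container theorem for degree-$d$ graphs with many more than $nd$ triangles.

**Table 1: Error of Triangle Counting from the NAM.** The privacy budget is fixed. The last two columns are our results and omit arbitrarily small powers of $n$. The last column assumes the planted clique conjecture.

| Degree $d=n^\delta$ | TriOR [1–3] | Best estimator | Best polynomial-time estimator |
|---|---|---|---|
| $0<\delta\le1/4$ | $n^{3/2}$ | $nd$ | $nd^2$ |
| $1/4\le\delta\le1/2$ | $n^{3/2}$ | $nd$ | $n^{3/2}$ |
| $1/2\le\delta\le2/3$ | $n^{3/2}$ | $n^{3/2}$ | $n^{3/2}$ |
| $2/3\le\delta<1$ | $\sqrt n\,d^{3/2}$ | $\sqrt n\,d^{3/2}$ | $\sqrt n\,d^{3/2}$ |

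## 1 Introduction

Randomized response (RR) is the basic mechanism of edge local differential privacy (edge-LDP). Users flip their adjacency bits independently and upload them once. They download nothing, and the collector can reuse the reports for any statistic.

Guo, Zhou, Luo, Li and Hu [1] organize private subgraph counting around the debiased matrix $\hat A$ of these reports. They compute the exact mean squared error of $\mathrm{tr}(\hat A^3)/6$, which they call TriOR. It contains a term of order $n^3$ that does not depend on the graph. Their two-round algorithms avoid this term and have relative error $O(1/(C_gd_{\rm avg}))$, where $C_g$ is the clustering coefficient and $d_{\rm avg}$ is the average degree. They read this as an advantage of the second round.

A variance formula for one estimator does not locate the obstacle. The reports might lack the information, TriOR might waste it, or it might be hard to extract. We show that the information is present. When the maximum degree is $O(d_{\rm avg})$, the reports of TriOR already support nearly the same relative-error bound. Under the planted clique conjecture, however, no efficient collector gains a polynomial factor over the better of TriOR and the constant zero.

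**Our Contributions.** All results concern a fixed privacy budget, a known degree bound $d$, and a collector who sees only the NAM.

- **A Container Theorem.** Every degree-$d$ graph with many more than $nd$ triangles is dense in some set of vertex pairs with a short description. The description is short enough for the set to be detected through constant noise (Theorem 1).

- **The Restricted One-Round Algorithm.** Our inefficient estimator ResOR counts any 2-connected $k$-vertex pattern with error $nd^{k-2+\gamma}\,\mathrm{polylog}\,n$ (Theorem 2). For cycles and $d\ge\log^2n$, a lower bound then determines the optimal error up to a factor $d^\gamma\,\mathrm{polylog}\,n$ (Theorem 3 and Corollary 1).

- **The Polynomial-Time Rate.** A reduction from planted clique determines the optimal polynomial-time error exponent for every 2-connected pattern when $d=n^\delta$ (Theorem 4 and Corollary 2).

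All proofs are in Appendix A.

## 2 Related Work

**One-Round Algorithms.** The RR triangle estimator is due to Imola et al. [2]. Eden et al. [3] found the order of its variance and proved an $\Omega(n^2)$ error bound for all one-round protocols on unrestricted graphs. Guo et al. [1] gave the exact variance. Suppakitpaisarn et al. [4] obtained error $O(n^{k-1})$ for general patterns. To our knowledge, no earlier estimator based on RR alone improves polynomially on both the plug-in estimator and the constant zero over all degree-$d$ graphs.

**Interactive Algorithms.** Chen and Peng [5] show that the optimal error with interaction is $\tilde\Theta(\sqrt n\,d^{k-2})$ for connected patterns. Their protocol is efficient and uses several rounds and other mechanisms. Our lower bounds do not apply to it, or to one-round mechanisms that randomize several adjacency bits jointly.

**Noisy Networks.** Independent edge flips also model measurement error, where the analyst cannot choose the mechanism. Chang, Kolaczyk and Yao [6] study plug-in estimators in this setting. Our results apply there when the flip probability is symmetric, constant and known. Selecting coordinates before applying an unbiased estimator is familiar from sparse quadratic functionals [7]. Here no single coordinate is strong enough to be selected.

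**Triangle-Rich Graphs.** Gupta et al. [8] decompose graphs with constant clustering coefficient into dense clusters. We must handle clustering coefficients down to about $1/d$. We borrow the word "container" from [9, 10], whose theorems concern graphs with few copies of a pattern. Conditioning on a small sample, which our proof iterates, is a known decorrelation device; see for example [11].

**Other Techniques.** Our selection step is an instance of exponential weighting [12, 13]. Splitting the NAM uses the extremality of RR [14] and resembles graph cloning [15]. The statistical lower bound is a second-moment argument for a block model with many communities, as in [16]. Kothari et al. [17] give low-degree evidence that many planted cliques are hard to detect. Our reduction uses vertex subsampling as in Hirahara and Shimizu [18], and the Fourier damping and anticoncentration argument of Nagda and Raghavendra [19].

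## 3 Preliminaries

### 3.1 Notations

Let $\mathcal G_{n,d}$ be the set of simple graphs on $[n]$ with maximum degree at most $d$, where $2\le d<n$. We identify a graph with its edge set and with its adjacency matrix. The input $G$ has adjacency matrix $A=(a_e)$.

The pattern $H$ is a fixed connected graph with $k\ge3$ vertices and $\ell$ edges. The number of copies of $H$ in $G$, not necessarily induced, is $f_H(G)$. On $\mathcal G_{n,d}$ we have $f_H(G)\le nd^{k-1}$. The pattern is *2-connected* if it has no cut vertex. Cycles and cliques are examples.

Logarithms are natural and $n$ is sufficiently large. Constants may depend on $H$, $\epsilon$ and fixed exponents such as $\gamma$, but not on $n$ or $d$.

### 3.2 Noisy Adjacency Matrix

Fix $\epsilon>0$ and put $\rho=1/(1+e^\epsilon)$. For each pair $e$, one endpoint reports $\tilde a_e$, which is $a_e$ flipped independently with probability $\rho$. This satisfies $\epsilon$-edge LDP. The NAM has entries $\hat a_e=(\tilde a_e-\rho)/(1-2\rho)$.

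A *NAM estimator* is any randomized function of the reports and of $n,d,\epsilon$. As post-processing, it has the same privacy guarantee on every graph.

A *$\sigma$-copy* of $G$ is an array $y_e=a_e+x_e$ in which the $x_e$ are independent, have mean zero and satisfy $|x_e|\le\sigma$. We always take $\sigma\ge1$.

**Proposition 1.** *Any $\epsilon$-LDP randomizer of one bit can be simulated from the RR report of that bit. In particular, the collector can turn the NAM into $r$ independent $\sigma$-copies with $\sigma=O(r)$.*

### 3.3 Utility Metrics

An estimator $\hat f$ has *error $\Delta$ on $\mathcal G_{n,d}$* if $\Pr[|\hat f-f_H(G)|\le\Delta]\ge2/3$ for every $G\in\mathcal G_{n,d}$. Its relative error on $G$ is $\mathrm{RE}=\mathbb E|\hat f-f_H(G)|/f_H(G)$.

### 3.4 Hardness Assumption

**Planted Clique Conjecture.** *Let $\alpha>0$ and $K=K(N)\le N^{1/2-\alpha}$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $G(N,1/2)$ from $G(N,1/2)$ with a clique planted on $K$ uniformly random vertices.*

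In statements about running time we take $\rho$ to be rational.

## 4 Subgraph Counting Algorithms

### 4.1 The Plug-In Algorithm

For a set $\Phi$ of injections $V(H)\to[n]$ and a copy $y$, define
$$\hat f_\Phi(y)=\frac1{|\mathrm{Aut}(H)|}\sum_{\phi\in\Phi}\ \prod_{e\in E(H)}y_{\phi(e)}.$$
The plug-in estimator takes all injections and $y=\hat A$. For triangles it is TriOR. A routine variance calculation gives the following bound.

**Proposition 2.** *If $H$ is 2-connected, the plug-in estimator has error $O(n^{k/2}+\sqrt n\,d^{k-3/2})$ on $\mathcal G_{n,d}$.*

The first term comes from summing noise over about $n^k$ positions. We will learn a much smaller set $\Phi$ that still contains almost all copies of $H$.

### 4.2 Containers for Triangle-Rich Graphs

**Key Challenge.** The sum of a copy over a set $F$ of pairs has signal $|G\cap F|$ and noise of order $\sigma\sqrt{|F|}$. To stand out among $e^\kappa$ candidates, $F$ needs $|G\cap F|^2/|F|\gg\sigma^2\kappa$. The choice $F=G$ fails, because there are too many graphs. We need triangles to force a cheaper set.

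To treat all patterns at once, we count triangles up to relabeling. Let
$$\tau(R)=\max_{\Pi_1,\Pi_2,\Pi_3}\mathrm{tr}(R\Pi_1R\Pi_2R\Pi_3),$$
where the maximum is over permutation matrices. On $\mathcal G_{n,d}$ we have $\mathrm{tr}(R^3)\le\tau(R)\le nd^2$. Fix an integer $g\ge1$ and put
$$\Lambda=d^{1/g}(\log n)^{6g+3}.$$

**Theorem 1 (Containers).** *There is a family $\mathcal F$ of nonempty sets of vertex pairs, with costs $\kappa(F)\ge n$ satisfying $\sum_{F\in\mathcal F}e^{-\kappa(F)}\le1$, with the following property. For every $R\in\mathcal G_{n,d}$ with $\tau(R)\ge\Lambda nd$, some $F\in\mathcal F$ satisfies*
$$\frac{|R\cap F|^2}{|F|}\ \ge\ \frac{\tau(R)}{\Lambda nd}\,\kappa(F).$$

**Key Idea.** In $\mathrm{tr}(F_1F_2F_3)$, a small sample of middle vertices approximately determines $F_2F_3$. So $F_1$ can be replaced by its conditional expectation given that sample, at little loss in the trace. The replacement has a short description. Either it is detectable, or its squared Frobenius norm has dropped sharply. The second case can occur only $3g$ times.

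### 4.3 Selecting Containers from Noisy Data

Given a $\sigma$-copy $y$ and a scale $\beta\in[1/d,1]$, the procedure $\mathrm{Select}(y,\beta)$ samples a subfamily $\mathcal S\subseteq\mathcal F$ with probability proportional to
$$w(\mathcal S)=\exp\Big(-\sum_{F\in\mathcal S}\kappa(F)+\beta\sum_{e\in\bigcup\mathcal S}(y_e-2\sigma^2\beta)\Big).$$
It returns the set of pairs $V=\bigcup\mathcal S$.

**Proposition 3.** *For every $G\in\mathcal G_{n,d}$ and $F\in\mathcal F$,*
$$\mathbb E|V|\le\frac{nd}\beta,\qquad \mathbb E|(G\cap F)\setminus V|\le\frac{2\kappa(F)}\beta+3\sigma^2\beta|F|.$$

### 4.4 The Restricted One-Round Algorithm

> **Algorithm 1: ResOR**
>
> **Input:** The NAM, degree bound $d$, pattern $H$, integer $g$.
> **Output:** An estimate of $f_H(G)$.
>
> 1. Put $r=\lceil\log_2n\rceil$. Split the NAM into independent $\sigma$-copies $y^{(0)},\dots,y^{(r)}$ with $\sigma=O(\log n)$.
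> 2. For each $i\in[r]$ and each power of two $\beta\in[1/d,1]$:
>    - draw $V_{i,\beta}\leftarrow\mathrm{Select}(y^{(i)},\beta)$;
>    - call a vertex *overloaded* if it lies in more than $d^2$ pairs of $V_{i,\beta}$;
>    - delete the pairs at overloaded vertices to obtain $U_{i,\beta}$.
> 3. Put $U=\bigcup_{i,\beta}U_{i,\beta}$.
> 4. Let $\Phi$ be the set of injections $\phi$ for which the graph $\big(V(H),\{e\in E(H):\phi(e)\in U\}\big)$ has at most two components.
> 5. Return $\hat f_\Phi(y^{(0)})$.

For triangles, ResOR is TriOR restricted to triples that contain a pair of $U$. The family $\mathcal F$ depends only on $n,d,g$ and can be found by exhaustive search. The algorithm does not run in polynomial time.

**Theorem 2.** *Let $H$ be 2-connected, let $\gamma>0$ and put $g=\lceil1/\gamma\rceil$. There is a constant $C$ such that, for every $G\in\mathcal G_{n,d}$, ResOR satisfies*
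$$\mathbb E|\hat f-f_H(G)|\le n\,d^{k-2+\gamma}(\log n)^C.$$

## 5 Limits of the Noisy Adjacency Matrix

### 5.1 Statistical Lower Bound

**Theorem 3.** *Let $\log^2n\le d<n$. Every NAM estimator has error $\Omega(\sqrt n\,d^{k-3/2})$ on $\mathcal G_{n,d}$. If $H$ is the $k$-cycle, its error is also $\Omega(\min\{nd^{k-2},n^{k/2}\})$.*

By Proposition 1, the same bounds hold for any $\epsilon$-LDP randomizer applied independently to each pair, including the Laplace version of the NAM in [1].

### 5.2 Computational Lower Bound

**Theorem 4.** *Assume the planted clique conjecture. Let $d=\lfloor n^\delta\rfloor$ for a rational $\delta$ with $0<\delta<\frac{k-2}{2k-2}$. There is $c>0$ such that no polynomial-time NAM estimator has error $c\,nd^{k-1}$ on $\mathcal G_{n,d}$ for all large $n$.*

**Key Idea.** One clique of size $d$ holds only about $d^k$ copies, so we need about $n/d$ hidden gadgets. A hybrid argument then leaves an advantage of only $d/n$. We use a signed pair of gadgets that cancels every statistic on fewer than $k$ vertices. This makes the null fluctuations small enough for that advantage to be amplified.

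### 5.3 Utility Discussion

Define
$$\Delta_{\rm stat}=\min\{nd^{k-2},n^{k/2}\}+\sqrt n\,d^{k-3/2},\qquad \Delta_{\rm poly}=\min\{nd^{k-1},n^{k/2}\}+\sqrt n\,d^{k-3/2}.$$

**Corollary 1.** *For the $k$-cycle, $\log^2n\le d<n$ and any $\gamma>0$, the optimal error of a NAM estimator lies between $\Omega(\Delta_{\rm stat})$ and $\Delta_{\rm stat}\,d^\gamma(\log n)^{O(1)}$.*

**Corollary 2.** *Let $H$ be 2-connected and $d=\lfloor n^\delta\rfloor$ for a rational $\delta\in(0,1)$. Error $O(\Delta_{\rm poly})$ is achievable in polynomial time. Under the planted clique conjecture, for every $\eta>0$, no polynomial-time NAM estimator has error $n^{-\eta}\Delta_{\rm poly}$ for all large $n$.*

**RE Guarantee.** Recall that $C_g=3\cdot\#\text{triangles}/\#\text{2-stars}$.

**Corollary 3.** *Let $H$ be the triangle.*

1. *If $G\in\mathcal G_{n,d}$ has $C_g>0$, $d_{\rm avg}\ge2$ and $d=O(d_{\rm avg})$, then ResOR has $\mathrm{RE}=O\big((\log n)^C/(C_g\,d_{\rm avg}^{1-\gamma})\big)$.*
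2. *Assume the planted clique conjecture, and let $d=\lfloor n^\delta\rfloor$ for a rational $\delta\in(0,1/4)$. No polynomial-time NAM estimator has $\mathrm{RE}=o(1)$ uniformly over the graphs in $\mathcal G_{n,d}$ with $C_g\ge1/3$ and $d_{\rm avg}\ge d/3$.*

On such graphs, polylogarithmic degree therefore suffices for vanishing relative error. Under the conjecture, an efficient collector needs degree about $n^{1/4}$, which is where TriOR starts to work.

## 6 Conclusion

The NAM of a sparse graph determines its counts of 2-connected patterns far more accurately than the plug-in variance suggests. Under the planted clique conjecture, that accuracy is out of reach in polynomial time. We have not determined the statistical rate at $d\ll\sqrt n$ for patterns other than cycles. We also leave open whether the factor $d^\gamma$ can be removed, and how the rates depend on $\epsilon$.

## A Proofs of Statements

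### A.1 Proof of Proposition 1

Let $Q_0,Q_1$ be the output laws of the randomizer. By $\epsilon$-LDP,
$$K_b=\frac{e^\epsilon Q_b-Q_{1-b}}{e^\epsilon-1}$$
is a probability measure for $b\in\{0,1\}$. It satisfies $(1-\rho)K_b+\rho K_{1-b}=Q_b$. So sampling from $K_{\tilde a}$ simulates $Q_a$.

Apply this to $r$ independent runs of RR with budget $\epsilon/r$, and debias each run. A debiased entry takes two values at distance $(e^{\epsilon/r}+1)/(e^{\epsilon/r}-1)=O(r)$. ∎

### A.2 Proof of Proposition 2

We first bound the variance for any fixed $\Phi$ and any $\sigma$-copy. For nonempty $S\subseteq E(H)$, let $v=v(S)$ be the number of endpoints of $S$. Let $c=c(S)$ be the number of components of $H-S=(V(H),E(H)\setminus S)$. Each component contains an endpoint of $S$, so $v\ge\max\{c,2\}$. Let $\Phi_S$ consist of the $\phi\in\Phi$ that map $E(H)\setminus S$ into $G$.

Expanding $y=a+x$ gives
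$$\hat f_\Phi-\mathbb E\hat f_\Phi=\frac1{|\mathrm{Aut}(H)|}\sum_{S\ne\emptyset}\ \sum_{\phi\in\Phi_S}\ \prod_{e\in S}x_{\phi(e)}.$$
For fixed $S$, the terms of $\phi$ and $\phi'$ are orthogonal unless $\phi(S)=\phi'(S)$. Given $\phi$, this leaves $O(1)$ choices for $\phi'$ on the endpoints of $S$, and at most $d^{k-v}$ choices elsewhere. There are $O(1)$ sets $S$, so
$$\mathrm{Var}(\hat f_\Phi)=O\Big(\sigma^{2\ell}\max_{S\neq\emptyset}|\Phi_S|\,d^{k-v(S)}\Big).\tag{1}$$

For the plug-in estimator, $\sigma=O(1)$ and $|\Phi_S|\le n^cd^{k-c}$. If $c=k$, the term in (1) is at most $n^k$.

Otherwise some component of $H-S$ has at least two vertices. It contains two endpoints of $S$: this is clear if $c=1$, and if $c\ge2$ a sole endpoint would be a cut vertex. Hence $v\ge c+1$, and the term is at most $n^cd^{2k-2c-1}$. This expression is monotone in $c\in[1,k-1]$, so it is at most $nd^{2k-3}+n^k$. The estimator is unbiased, and Chebyshev's inequality finishes the proof. ∎

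### A.3 Proof of Theorem 1

**Lemma 1.** *Let $t\ge\Lambda nd$, and let $\mathcal A\subseteq\mathcal G_{n,d}$ be a nonempty family with $\tau(R)=t$ for all $R\in\mathcal A$. There are an integer $K\ge n$ and a nonempty set of pairs $F$ such that at least an $e^{-K}$ fraction of $\mathcal A$ satisfies*
$$\frac{|R\cap F|^2}{|F|}\ge\frac{2tK}{\Lambda nd}.$$

*Proof.* Some triple $(\Pi_1,\Pi_2,\Pi_3)$ attains $\tau(R)$ for at least an $(n!)^{-3}$ fraction of $\mathcal A$. Let $R$ be uniform on that subfamily and put $R_i=R\Pi_i$.

Identify subsets of $[n]^2$ with 0/1 matrices. Call a random subset $X$ *$(i,p)$-supported* if it can be coupled with $R$ so that $\mathbb E[R_i\mid X]\ge pX$ entrywise. This property depends only on the law of $X$. It implies that every row and column of $X$ has at most $d/p$ ones.

Let $L=C_0\log^2n$ for a large absolute constant $C_0$, and put $t_j=t/L^j$. Since $\Lambda\ge L^{3g+1}$, we have $t_j\ge nd$ for $j\le3g+1$.

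At stage $j\le 3g$ we hold jointly distributed random sets $F_1,F_2,F_3\subseteq[n]^2$ and deterministic numbers $p_i\in(0,1]$ and $N_i>0$ such that:

- **(a)** $F_i$ is $(i,p_i)$-supported, where the three couplings may differ;
- **(b)** $|F_i|\le N_i$ always, and $p_iN_i\le2nd$;
- **(c)** $p_1p_2p_3\,\mathbb E\,\mathrm{tr}(F_1F_2F_3)\ge t_j$.

At stage 0 take $F_i=R_i$, $p_i=1$ and $N_i=nd$. Call $\mathcal E_i=p_i^2N_i$ the *energy* of index $i$.

At each stage select an index with the largest $p_i$. By cyclic symmetry we write it as index 1. The entries of $B=F_2F_3$ are at most $d/p_2$, so (c) gives $t_j\le p_1p_3N_1d$. Therefore
$$\mathcal E_1\ge t_j/d\ge n.\tag{2}$$

*Step 1: a short sketch of $B$.* Put
$$T=\frac{t_j}{p_1p_2p_3},\qquad h=\frac T{N_1},\qquad \zeta=\min\Big\{1,\frac{320\log n}h\Big\}.$$
For $S\subseteq[n]$, let $F_2^S$ keep only the columns of $F_2$ in $S$, and let $F_3^S$ keep only the rows of $F_3$ in $S$. Put $B^S=\zeta^{-1}F_2^SF_3^S$. For each outcome of $(F_2,F_3)$ there is an $S$ with
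$$|B^S-B|\le\frac B2+\frac h{16}\ \text{ entrywise},\qquad |F_2^S|+|F_3^S|\le2\zeta(N_2+N_3).\tag{3}$$
If $\zeta=1$, take $S=[n]$. Otherwise include each vertex independently with probability $\zeta$. By Bernstein's inequality, a given entry violates the first condition with probability at most $2e^{-\zeta h/80}=2n^{-4}$. By Markov's inequality, the second condition holds with probability at least $1/2$.

Fix such an $S$ for each outcome, and let $\Gamma=(F_2^S,F_3^S)$. Then $B^S$ is a function of $\Gamma$. The sketch $\Gamma$ takes at most $e^{K_0}$ values, where $K_0=2\zeta(N_2+N_3)\log(2n^2+1)$. By (b) and the maximality of $p_1$,
$$K_0\le O(\log^2n)\,\frac{p_1N_1\,(p_3\cdot p_2N_2+p_2\cdot p_3N_3)}{t_j}\le O(\log^2n)\,\frac{\mathcal E_1nd}{t_j}.\tag{4}$$

*Step 2: replacing $F_1$.* Let $\mu=\mathbb E[F_1\mid\Gamma]$. Its entries sum to at most $N_1$. By (3) and (c),
$$\mathbb E\,\mathrm{tr}(\mu B^S)=\mathbb E\,\mathrm{tr}(F_1B^S)\ge\frac T2-\frac T{16}.$$
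Since $B^S\le\frac32B+\frac h{16}$, it follows that $\mathbb E\,\mathrm{tr}(\mu B)\ge T/4$. Entries of $\mu$ below $n^{-4}$ contribute at most $1/n\le T/8$.

For powers of two $\theta\in[n^{-4}/2,1]$ and $N'\in[1,2n^2]$, define $F'$ as the set $\{e:\theta\le\mu_e<2\theta\}$ if its size lies in $(N'/2,N']$, and as the empty set otherwise. There are $O(\log^2n)$ choices of $(\theta,N')$, so one of them satisfies
$$\theta\,\mathbb E\,\mathrm{tr}(F'B)\ge T/L.\tag{5}$$

Put $p'=\theta p_1$. We check that replacing $(F_1,p_1,N_1)$ by $(F',p',N')$ gives (a)–(c) with $j+1$ in place of $j$. Condition (c) is (5). For (a), draw $R$ given $F_1$ from the old coupling, conditionally independently of $(F_2,F_3)$. Then $\mathbb E[R_1\mid\Gamma]\ge p_1\mu\ge p'F'$, and $F'$ is a function of $\Gamma$. For (b), the set $F'$ is nonempty with positive probability, and in that event $N'/2<|F'|\le nd/p'$.

*Step 3: stopping.* If $p'^2N'<\mathcal E_1/d^{1/g}$, make the replacement and continue. Otherwise stop.

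Each energy starts at $nd$. After $g$ replacements of an index its energy is below $n$, so by (2) it is never selected again. The process therefore stops at a stage $j\le3g$, with
$$p'^2N'\ge\mathcal E_1/d^{1/g}.\tag{6}$$

*Step 4: extracting one set.* Traces of products of three 0/1 matrices are at most $n^3$, and $t_{j+1}\ge1$. So (5) gives both $\Pr[F'\ne\emptyset]\ge n^{-3}$ and $p'\ge n^{-3}$. Since $F'$ is a function of $\Gamma$, some nonempty value $F^*$ has probability at least $n^{-3}e^{-K_0}$.

Given $F'=F^*$, the ratio $\langle R_1,F^*\rangle/|F^*|$ lies in $[0,1]$ and has mean at least $p'$. It is therefore at least $p'/2$ with conditional probability at least $p'/2$. Consequently
$$\langle R\Pi_1,F^*\rangle\ge p'|F^*|/2$$
holds for at least an $e^{-K}$ fraction of $\mathcal A$, where $K=\lceil K_0+4n\log n\rceil$. By (2) and (4),
$$K\le O(\log^2n)\,L^{3g}\,\mathcal E_1nd/t.\tag{7}$$

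Let $F$ be the set of pairs $\{u,v\}$ with $u\ne v$ and $(u,v)\in F^*\Pi_1^\top$. Then $|F|\le|F^*|$, and each of the graphs just found has $|R\cap F|\ge p'|F^*|/4$. By (6) and (7),
$$\frac{|R\cap F|^2}{|F|}\ge\frac{p'^2N'}{32}\ge\frac{\mathcal E_1}{32\,d^{1/g}}\ge\frac{tK}{O(\log^{6g+2}n)\,d^{1/g}\,nd}\ge\frac{2tK}{\Lambda nd}.\qquad∎$$

*Proof of Theorem 1.* For each integer $t\in[\Lambda nd,n^3]$, start with all graphs in $\mathcal G_{n,d}$ that have $\tau(R)=t$. Apply Lemma 1, add the resulting $F$ to $\mathcal F$ with cost $2K$, remove the graphs that satisfy its inequality, and repeat until none remain. A set that is added more than once keeps its least cost.

There are fewer than $e^{n^2}$ graphs. So for each $t$, a given value $K$ occurs at most $2n^2e^K$ times. Hence
$$\sum_{F\in\mathcal F}e^{-\kappa(F)}\le2n^5\sum_{K\ge n}e^{-K}\le1.\qquad∎$$

### A.4 Proof of Proposition 3

*Size.* Since $w(\emptyset)=1$, a subfamily $\mathcal S$ is chosen with probability at most $w(\mathcal S)$. Hoeffding's lemma gives $\mathbb Ee^{\beta x_e}\le e^{\sigma^2\beta^2/2}$. Using $|G|\le nd/2$ and $\sigma\ge1$,
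$$\mathbb Ee^{\beta^2|V|}\le\sum_{\mathcal S}e^{\beta^2|\bigcup\mathcal S|}\,\mathbb Ew(\mathcal S)\le e^{\beta nd/2}\prod_{F\in\mathcal F}(1+e^{-\kappa(F)})\le e^{\beta nd/2+1}.$$
Jensen's inequality and $\beta\ge1/d$ give $\mathbb E|V|\le nd/\beta$.

*Coverage.* Put $Y=\beta\sum_{e\in F\setminus V}(y_e-2\sigma^2\beta)$. If $F\in\mathcal S$, then $Y=0$. Otherwise $w(\mathcal S)e^Y=e^{\kappa(F)}w(\mathcal S\cup\{F\})$. Summing over $\mathcal S$ gives $\mathbb E[e^Y\mid y]\le1+e^{\kappa(F)}$, so $\mathbb EY\le2\kappa(F)$. Therefore
$$\mathbb E|(G\cap F)\setminus V|\le\frac{2\kappa(F)}\beta+2\sigma^2\beta|F|-\sum_{e\in F}\mathbb E[x_e\mathbf 1_{e\notin V}].$$

With the other coordinates of $y$ fixed, $\Pr[e\notin V\mid y]$ has the form $\psi(x_e)=1/(1+be^{\beta x_e})$ for some $b\ge0$. This function is $(\beta/4)$-Lipschitz. Since $x_e$ is centered and independent of the other coordinates,
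$$|\mathbb E[x_e\psi(x_e)]|=|\mathbb E[x_e(\psi(x_e)-\psi(0))]|\le\beta\sigma^2/4.\qquad∎$$

### A.5 Proof of Theorem 2

Fix $G$ and put $W=A/d$. For $R\subseteq G$ define
$$Z(R)=\sum_{a,b,c=0}^{k-3}\mathrm{tr}(RW^aRW^bRW^c).$$
Each $W^a$ is nonnegative with row and column sums at most 1. It is therefore entrywise at most a doubly stochastic matrix, which is a convex combination of permutation matrices. Hence
$$Z(R)\le k^3\tau(R)\le k^3nd^2.\tag{8}$$

**Lemma 2.** $\mathbb EZ(G\setminus U)=O(\Lambda nd\log^5n)$.

*Proof.* Put $U_i=\bigcup_\beta U_{i,\beta}$. Condition on $U_1,\dots,U_{i-1}$, and let $R$ be the set of edges of $G$ outside them. We show that
$$\mathbb EZ(R\setminus U_i)\le\tfrac12Z(R)+O(\Lambda nd\log^5n).\tag{9}$$
Applying (9) for $i=1,\dots,r$ and using (8) proves the lemma.

Expanding the traces writes $Z(R)$ as a sum over closed walks in $G$ with three marked steps, each walk having weight $d^{-a-b-c}$. Such a walk is *alive* in $R$, and is counted, if its marked edges lie in $R$. Let $z_R(e)$ be the total weight of the live walks in which $e$ is marked. This number is zero or lies in $[n^{-3k},k^3n^3]$. So the edges of $R$ split into at most $L'=O(\log n)$ classes, on each of which $z_R$ is zero or varies by a factor of at most 2. Put
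$$\Lambda'=10^4\sigma^2L'^2\Lambda=O(\Lambda\log^4n).$$

*Peeling.* Start with $R_0=R$. While $Z(R_j)>k^3\Lambda'nd$, we have $\tau_j:=\tau(R_j)>\Lambda'nd$ by (8). Let $F_j$ be the container that Theorem 1 gives for $R_j$. Let $D_j$ be the largest intersection of $F_j$ with a class of $z_{R_j}$, and put $R_{j+1}=R_j\setminus D_j$. The sets $D_j$ are nonempty and disjoint, and they do not depend on $y^{(i)}$.

With $\pi_j=|D_j|/|F_j|$, Theorem 1 gives
$$\pi_j|D_j|\ge10^4\sigma^2\kappa(F_j)\,\frac{\tau_j}{\Lambda'nd}\ge10^4\sigma^2\kappa(F_j).\tag{10}$$
Let $\beta_j$ be the power of two in $\big(\pi_j/(144\sigma^2),\,\pi_j/(72\sigma^2)\big]$. Since $\kappa(F_j)\ge n$ and $|D_j|\le nd$, (10) shows that $\beta_j\in[1/d,1]$. Proposition 3 and (10) then give
$$\mathbb E|D_j\setminus V_{i,\beta_j}|\le\frac{288}{10^4}|D_j|+\frac1{24}|D_j|\le\frac{|D_j|}{12}.\tag{11}$$

Let $z_j=\max_{e\in D_j}z_{R_j}(e)$. A walk has at most three marked edges, so
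$$z_j|D_j|\le6\big(Z(R_j)-Z(R_{j+1})\big).\tag{12}$$
In particular $z_j\le6k^3\tau_j/|D_j|$. The first inequality of (10) and $\kappa(F_j)\ge n$ turn this into
$$z_j\le k^3\beta_j\Lambda'd.\tag{13}$$

*Counting what survives.* Consider a walk that is alive in $R\setminus U_i$. Either it survives the whole peeling, or there is a first $j$ for which $D_j$ contains one of its marked edges. In the second case it is alive in $R_j$. Hence
$$Z(R\setminus U_i)\le k^3\Lambda'nd+\sum_jz_j|D_j\setminus U_i|.$$
An edge of $D_j\setminus U_i$ either lies outside $V_{i,\beta_j}$ or touches a vertex overloaded in $V_{i,\beta_j}$. By (11) and (12), edges of the first kind contribute at most $Z(R)/2$ in expectation.

For the second kind, fix $\beta$. At most $2|V_{i,\beta}|/d^2$ vertices are overloaded. By Proposition 3, they touch at most $2n/\beta$ edges of $G$ in expectation. By (13) and the disjointness of the $D_j$, the indices with $\beta_j=\beta$ contribute at most $2k^3\Lambda'nd$. Summing over the $O(\log n)$ scales proves (9). ∎

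We now condition on $U$, which is independent of $y^{(0)}$.

**Bias.** The estimator misses exactly those embeddings $\phi$ of $H$ in $G$ for which the edges mapped into $U$ leave at least three components. Since $H$ is connected, there are then distinct components $X_1,X_2,X_3$, an edge of $H$ joining $X_1$ to $X_2$, and an edge joining $X_2$ to $X_3$.

In a 2-connected graph any two edges lie on a common cycle. A cycle through these two edges visits three components, so at least three of its edges join different components. Those edges are mapped into $G\setminus U$.

Fix a cycle of $H$ of length $s$ and three of its edges. At most $d^{s-3}Z(G\setminus U)$ maps send the cycle into $G$ and those three edges into $G\setminus U$. Each has at most $d^{k-s}$ extensions to $H$. So the conditional bias is $O(d^{k-3}Z(G\setminus U))$ in absolute value. By Lemma 2, its expectation is $O(\Lambda nd^{k-2}\log^5n)$.

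**Variance.** The graph $U$ has maximum degree $O(d^2\log^2n)$. We apply (1). If $c(S)=1$, then
$$|\Phi_S|\,d^{k-v}\le nd^{2k-3}\le n^2d^{2k-4}.$$

Suppose $c=c(S)\ge2$ and $\phi\in\Phi_S$. By the definition of $\Phi$, a spanning forest of $H-S$ can be extended to a forest with two trees by adding $c-2$ edges that $\phi$ maps into $U$. There are $O(1)$ such forests. Choosing images for the two roots and then following the forest gives
$$|\Phi_S|=O\big(n^2d^{k-c}(d^2\log^2n)^{c-2}\big).$$
Since $v\ge c$, we obtain $|\Phi_S|d^{k-v}=O(n^2d^{2k-4}\log^{2k}n)$.

The conditional standard deviation is therefore $O(nd^{k-2}\log^{k+\ell}n)$. Adding the bias proves the theorem. ∎

### A.6 Proof of Theorem 3

Both parts use the following observation. Suppose two random graphs have reports at total variation distance at most $0.1$. Suppose also that, each with probability at least $0.98$, the first lies in $\mathcal G_{n,d}$ with count at most $a$ and the second lies in $\mathcal G_{n,d}$ with count at least $a+3\Delta$. Then no estimator has error $\Delta$, since thresholding it would distinguish the reports with advantage greater than $0.1$.

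**First bound.** Take $\lfloor n/(d+1)\rfloor$ disjoint cliques of size $d+1$. Compare this graph with the one obtained by deleting each edge independently with probability $c/\sqrt{nd}$.

The reports are product measures. They differ in $\Theta(nd)$ coordinates, each with $\chi^2$-divergence $O(c^2/(nd))$. Their distance is thus at most $0.1$ for a small constant $c$.

With probability $1-o(1)$, $\Omega(\sqrt{nd})$ edges are deleted. Each edge lies in $\Omega(d^{k-2})$ copies of $H$, and each copy has $\ell$ edges. So the count drops by $\Omega(\sqrt n\,d^{k-3/2})$.

**Second bound.** We need a moment estimate.

**Lemma 3.** *Let $\xi_1,\dots,\xi_m$ be independent centered Bernoulli$(p)$ variables, and let $0<b\le1/8$. Then, with an absolute implied constant,*
$$\mathbb E\exp\Big(\frac bm\sum_{i<i'}\xi_i\xi_{i'}\Big)\le1+O(b^2p^2).$$

*Proof.* Split $[m]$ uniformly at random into two parts, with sums $X$ and $X'$. The average of $2XX'$ over splits is $\sum_{i<i'}\xi_i\xi_{i'}$. By Jensen's inequality it suffices to bound $\mathbb Ee^{2bXX'/m}$ for a fixed split.

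We have $\mathbb Ee^{s\xi_i}\le e^{ps^2}$ for $|s|\le1$, and $|2bX/m|\le1$. Integrating out $X'$ gives
$$\mathbb Ee^{2bXX'/m}\le\mathbb Ee^{4b^2pX^2/m}=\mathbb Ee^{sX},\qquad s=b\,\omega\sqrt{8p/m},$$
where $\omega$ is an independent standard Gaussian.

The event $|s|\le1$ contributes at most $\mathbb Ee^{8b^2p^2\omega^2}=1+O(b^2p^2)$. On the complement, Hoeffding's lemma gives $\mathbb E_Xe^{sX}\le e^{ms^2/8}\le e^{\omega^2/4}$. That event contributes at most $\mathbb E[s^4e^{\omega^2/4}]=O(b^4p^2)$. ∎

*Construction.* Let $q_0$ be a large constant and $c\le1/8$ a small one. Put
$$m=\lfloor\min\{d^2,n/q_0\}\rfloor,\qquad q=\lfloor n/m\rfloor,\qquad J=\lfloor q/2\rfloor,\qquad\theta=c/\sqrt m.$$
Arrange $mq$ vertices in $m$ rows of length $q$, and leave the others isolated. Only pairs in different rows may be edges. For these pairs set $P^{(0)}_{uv}=4\theta/q$.

Before step $j\in[J]$, each row has $q_j=q-j+1\ge q/2$ unused vertices. Form a block $S_j$ by choosing one of them uniformly and independently in each row. Put $x_u=\mathbf 1_{u\in S_j}-1/q_j$ for previously unused $u$, and $x_u=0$ otherwise. For $u,v$ in different rows, set
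$$P^{(j)}_{uv}=P^{(j-1)}_{uv}+\theta x_ux_v.$$
Given the blocks, let $G_j$ have independent edges with probabilities $P^{(j)}$.

An entry decreases at most twice, each time by at most $2\theta/q$, and it never exceeds $\theta(1+6/q)$. So these are valid probabilities. The vector $x$ sums to zero on each row, so all conditional expected degrees remain at most $4\theta m\le d/2$. Since $d\ge\log^2n$, a Chernoff bound gives $G_j\in\mathcal G_{n,d}$ with probability $1-o(1)$.

*The reports are close.* Condition on $S_1,\dots,S_{j-1}$. The reports of $G_{j-1}$ are then independent bits with variances at least $\rho(1-\rho)$. Let $x'$ be an independent copy of $x$. The $\chi^2$-divergence of the reports of $G_j$ from those of $G_{j-1}$ satisfies
$$1+\chi^2=\mathbb E\prod_{\{u,v\}}\big(1+\lambda_{uv}\,x_ux_vx'_ux'_v\big),\qquad0\le\lambda_{uv}\le\frac bm,\qquad b=\frac{c^2}{\rho(1-\rho)}.$$
The product is over pairs in different rows. When it is expanded, each monomial in $x,x'$ has an expectation that is a square. We may therefore increase every $\lambda_{uv}$ to $b/m$.

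The sum of $x_ux'_u$ over one row is a centered Bernoulli$(1/q_j)$ variable, and different rows are independent. By $1+z\le e^z$ and Lemma 3, $\chi^2=O(b^2/q^2)$. Each step thus changes the law of the reports by $O(b/q)$ in total variation. The distance between the reports of $G_0$ and $G_J$ is $O(b)$, which is at most $0.1$ for small $c$.

*The counts are far apart.* By Markov's inequality, $G_0$ has at most $100(4\theta m)^k$ cycles of length $k$ with probability at least $0.99$.

Within a block, all entries of $P^{(J)}$ are at least $\theta/2$. So $G_J$ can be coupled to contain $J$ disjoint independent copies of $G(m,\theta/2)$. Since $\theta m\to\infty$, the usual second-moment bound for cycles shows that these contain at least $c_kJ(\theta m)^k$ cycles of length $k$ with probability $1-o(1)$. Here $c_k>0$ depends only on $k$.

For large $q_0$, the gap is $\Omega(q\,m^{k/2})=\Omega(\min\{nd^{k-2},n^{k/2}\})$. ∎

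### A.7 Proof of Theorem 4

**Parameters.** The hypothesis on $\delta$ allows a rational $\nu$ with
$$1+\frac{2(1-\delta)}k<\nu<2(1-\delta).$$
Put $N=\lceil n^\nu\rceil$, $K=\lfloor Nd/n\rfloor$, $n'=\lfloor n/2\rfloor$ and $J=\lfloor n/(2d)\rfloor$. Then $K\le N^{1/2-\alpha}$ for some $\alpha>0$, and
$$(n/N)^k=o(J^{-2}).\tag{14}$$

Consider the size of the intersection of a fixed $K$-subset of $[N]$ with a uniform $n'$-subset. Its mean is $(1/2+o(1))d$, and it exceeds $d$ with probability $e^{-\Omega(d)}$. Let $\mathcal D$ be its law conditioned on being at most $d$.

**Gadgets.** Give $E'\subseteq E(H)$ the sign $(-1)^{\ell-|E'|}$. A *positive* (respectively *negative*) gadget on a vertex set is generated as follows:

1. Choose $E'$ uniformly among the subsets with that sign.
2. Color the vertices independently and uniformly with $V(H)$.
3. Join each pair whose colors form an edge of $E'$, independently with probability $\rho$.

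Draw the size of the vertex set from $\mathcal D$, and couple all choices of $E'$ as subgraphs of the gadget with $E'=E(H)$. Take a copy of $H$ in this full gadget, and let $E''$ be the set of color pairs on its edges. The copy contributes
$$2^{1-\ell}\sum_{E'\supseteq E''}(-1)^{\ell-|E'|}=2^{1-\ell}\,\mathbf 1_{E''=E(H)}$$
to the difference between the positive and negative expected counts. The expected number of copies in which every vertex has its own name as its color is $\Omega(d^k)$. So the difference is $\Omega(d^k)$.

For $0\le j\le J$ define a distribution $\mathcal P_j$ on $\mathcal G_{n,d}$. Draw $J$ independent sizes from $\mathcal D$ and uniformly random disjoint subsets of $[n]$ with those sizes. Place positive gadgets on the first $j$ sets and negative gadgets on the rest. At most $n/2$ vertices are used.

Since $H$ is connected, $f_H$ is a sum of $J$ independent terms in $[0,d^k]$. It is within $o(Jd^k)$ of its mean with probability $1-o(1)$. The means under $\mathcal P_J$ and $\mathcal P_0$ differ by $\Omega(nd^{k-1})$ and are computable in polynomial time.

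Suppose a polynomial-time estimator has error $c\,nd^{k-1}$ for a small enough $c$. Thresholding it at the midpoint of the two means gives a polynomial-time test $D$ on reports, with values in $\{0,1\}$, such that
$$\Pr_{\mathcal P_J}[D=1]-\Pr_{\mathcal P_0}[D=1]\ge1/4.\tag{15}$$

**Reduction.** Encode a graph on $[N]$ by $X\in\{\pm1\}^{\binom N2}$, with $+1$ for an edge. One *trial* proceeds as follows.

1. Choose $j\in[J]$ uniformly, and generate all gadgets except the $j$th as in $\mathcal P_j$.
2. Choose a uniform set $Y$ of $n'$ unused vertices, a uniform injection $\phi:Y\to[N]$, and a uniform coloring $Y\to V(H)$.
3. Choose $E'\subseteq E(H)$ uniformly.
4. For each pair $\{u,v\}\subseteq Y$ whose colors form an edge of $E'$, report 1 with probability $\rho+\rho(1-2\rho)X_{\phi(u)\phi(v)}$. For all other pairs, apply RR to the graph from step 1.
5. Output the sign of $E'$ times the value of $D$ on these reports.

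Let $\omega$ denote the choices in steps 1 and 2. Let $\psi_\omega(X)\in[-1,1]$ be the expected output given $\omega$ and $X$, and put $\Psi(X)=\mathbb E_\omega\psi_\omega(X)$.

**Fourier bound.** Let $Q$ be a set of pairs of $[N]$ with $v(Q)$ endpoints. The Fourier coefficient $\hat\psi_\omega(Q)$ vanishes unless all these endpoints lie in $\phi(Y)$. This event has probability at most $(n/N)^{v(Q)}$. By Cauchy–Schwarz,
$$\hat\Psi(Q)^2\le(n/N)^{v(Q)}\,\mathbb E_\omega\hat\psi_\omega(Q)^2.$$
Parseval's identity and (14) give
$$\sum_{v(Q)\ge k}\hat\Psi(Q)^2\le(n/N)^k=o(J^{-2}).\tag{16}$$
The same proof applies if we first set the bits inside a fixed clique to $+1$ and expand in the remaining bits.

**No planted clique.** Fix $\omega$ and a set $Q$ of pairs inside $\phi(Y)$ with $v(Q)<k$. The endpoints of $Q$ miss some color. Let $e$ be an edge of $H$ incident to that color, so that no pair of $Q$ has colors $e$.

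Average over the bits of $X$ on the pairs with colors $e$. The corresponding reports become independent Bernoulli$(\rho)$ bits, whether or not $e\in E'$. The contributions of $E'$ and $E'\triangle\{e\}$ then cancel, so $\hat\psi_\omega(Q)=0$.

By (16), $\mathbb E\Psi^2=o(J^{-2})$. Hence $|\Psi(X)|\le1/(60J)$ with probability $1-o(1)$.

**Planted clique.** Fix the position of the clique and average over the other bits of $X$. The preimage of the clique under $\phi$ is a uniformly random set of unused vertices. Its size has law $\mathcal D$, up to total variation $e^{-\Omega(d)}$. Moreover, $\rho+\rho(1-2\rho)$ is the probability that RR reports 1 on a Bernoulli$(\rho)$ edge.

Up to that total variation error, the reports are therefore those of $\mathcal P_j$ when $E'$ is positive and those of $\mathcal P_{j-1}$ when it is negative. Averaging over $j$ and using (15),
$$\mathbb E\Psi\ge\frac1{8J}-e^{-\Omega(d)}\ge\frac1{9J}.$$

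Expand $\Psi$ in the bits outside the clique, and let $\Psi_0$ be the part with $v(Q)<k$. It has degree at most $k^2$, and $\|\Psi_0\|_2\ge\mathbb E\Psi\ge1/(9J)$.

Bonami's lemma [20, Chapter 9] states that $\mathbb Ep^4\le9^s(\mathbb Ep^2)^2$ for every polynomial $p$ of degree at most $s$ in independent uniform signs. With the Paley–Zygmund inequality, it gives
$$\Pr\Big[|\Psi_0|\ge\frac1{18J}\Big]\ge\frac9{16}\,9^{-k^2}.$$
By (16), $\|\Psi-\Psi_0\|_2=o(1/J)$. So $|\Psi(X)|\ge1/(20J)$ with probability at least $9^{-k^2}/2$.

**The distinguisher.** Average $J^3$ independent trials on the same $X$. With probability $1-o(1)$, the result is within $o(1/J)$ of $\Psi(X)$. Accept if its absolute value is at least $1/(30J)$.

This algorithm runs in polynomial time and has advantage at least $9^{-k^2}/2-o(1)$ for infinitely many $N$. That contradicts the planted clique conjecture. ∎

### A.8 Proofs of the Corollaries

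**Corollary 1.** The lower bound is Theorem 3. For the upper bound, use Theorem 2 with Markov's inequality when $d\le\sqrt n$, and Proposition 2 otherwise. ∎

**Corollary 2.** The better of the plug-in estimator and the constant zero has error $O(\Delta_{\rm poly})$. The term $\sqrt n\,d^{k-3/2}$ is necessary by Theorem 3.

Put $\delta_k=(k-2)/(2k-2)$, so that $n^{1+\delta_k(k-1)}=n^{k/2}$. If $\delta<\delta_k$, the other term is necessary by Theorem 4. If $\delta\ge\delta_k$, choose a rational $\delta'\in(0,\delta_k)$ with $1+\delta'(k-1)>k/2-\eta$. An estimator for degree bound $d$ also works for degree bound $\lfloor n^{\delta'}\rfloor$, so Theorem 4 applies with $\delta'$. ∎

**Corollary 3.** By convexity, $G$ has at least $nd_{\rm avg}(d_{\rm avg}-1)/2$ 2-stars. It therefore has $\Omega(C_gnd_{\rm avg}^2)$ triangles, and Theorem 2 gives part 1.

For part 2, take any $G\in\mathcal G_{n,d}$. Add $n$ new vertices and cover all but at most $d$ of them by disjoint $(d+1)$-cliques. The reports of the new pairs can be simulated.

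The enlarged graph has $\Theta(nd^2)$ triangles, $C_g\ge1/2-o(1)$ and $d_{\rm avg}\ge(1/2-o(1))d\ge(2n)^\delta/3$. It therefore belongs to the stated class on $2n$ vertices. An estimator with $\mathrm{RE}=o(1)$ on that class would count the triangles of $G$ with error $o(nd^2)$, contradicting Theorem 4. ∎
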